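# The cost of replacing global attention at any depth, through single location regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Time Series Foundation Models use axial attention to avoid a cost that is quadratic in the number $n$ of tokens. Pantea and Dieuleveut (2026) showed that nothing is lost in Single Location Regression when the signature of the informative token is fixed. We study the case where the signature is carried by another token of the input, with correlation $\rho$.

We prove a lower bound for all *stable* networks, meaning those that run with activation noise of size at least $n^{-o(1)}$ and whose neurons have size and input sensitivity $n^{o(1)}$. Depth, width and attention pattern are arbitrary, linear maps are free, and no complexity conjecture is used. For every $\kappa>0$, a stable network with $n^{2/(1+\rho)-\kappa}$ nonlinear operations does no better than the zero predictor, while $n^{2/(1+\rho)+\kappa}$ operations suffice for Bayes optimality. For axial transformers on $M$ channels, the same transition occurs at $M^{(1-\rho)/(1+\rho)}$ heads and hidden units, however they are divided among layers. Letting $\rho\to0$ shows that a stable network needs $n^{2-o(1)}$ operations to approximate a single softmax attention head.

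## 1 Introduction

Several Time Series Foundation Models (TSFMs) arrange their tokens in a grid of $M$ channels and $N$ time steps and process it with axial attention (Ho et al., 2019), in which each head acts along rows only or along columns only. When $M\le N$, an axial head is at least $M$ times cheaper than a global head. Sparse attention, linear attention and long convolutions seek similar savings for sequences.

Pantea and Dieuleveut (2026) asked whether axial attention performs as well as global attention. They worked in the Single Location Regression (SLR) model of Marion et al. (2025), where the target depends on one token, recognizable by a mean shift in a fixed direction $k^*$. They proved that one simplified axial layer is asymptotically Bayes optimal. In that model $k^*$ can be stored in the weights, so tokens never need to be compared with each other. A foundation model, however, must often read the relevant pattern from its input. This leads to our question: *when the signature is given in context, how much of the cost of global attention can be saved, by axial attention or by any other architecture?*

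Earlier lower bounds are of three kinds. Nearly quadratic bounds are known under fine-grained complexity conjectures (Zaheer et al., 2020; Alman and Song, 2023; Alman and Yu, 2025). Saha et al. (2026) bound the arithmetic complexity of evaluating a transformer. Unconditional bounds for prediction tasks exploit an information bottleneck in a particular architecture (Sanford et al., 2024; Yang et al., 2024; Ye et al., 2026), or hold in a restricted range of depth and sparsity (Ding, 2026). Axial attention has no such bottleneck, since two half-layers connect every pair of tokens.

We restrict the numerical behavior of the network and leave its architecture free. Our contributions are as follows.

- In Section 2, we introduce an SLR model whose signature is carried by a second token. We define stable networks and show that a Euclidean Lipschitz bound on each neuron implies the required sensitivity bound.
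- In Section 3, we show that global attention is asymptotically Bayes optimal. We then state our main result: every stable network below an explicit cost has trivial risk, whatever its depth.
- In Section 4, we show that this bound is sharp, both for axial transformers and for arbitrary stable networks. We deduce that approximating attention takes $n^{2-o(1)}$ operations.

Our model is a regression form of the light bulb problem of L. Valiant (1988). For that problem, Dubiner (2010) found the exponent $2/(1+\rho)$ within the class of bucketing algorithms. Our constructions adapt the Gaussian filters of Becker et al. (2016) and Andoni et al. (2017). Our lower bound borrows two ideas. One is the use of hypercontractivity in near neighbor search (Motwani et al., 2007; Panigrahy et al., 2010). The other is the gate-by-gate analysis of a planted structure in circuits of low sensitivity (Rossman, 2008; Amano, 2010).

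These arguments do not apply directly to real-valued networks. Every neuron may depend a little on every token, and small errors may grow with depth. Our new step is to show that the effects of the two planted tokens add up *exactly*, after a change of the activation noise that is too small to be detected. No error then has to be propagated through the layers.

## 2 Paired SLR model and stable networks

**Paired single location regression model.** The input is an $M\times N$ grid $X=(X_c)$ of tokens in $\mathbb R^d$, with $N$ even. Let $\mathcal B$ be the cells in the first $N/2$ time steps and $\mathcal A$ the remaining cells. Each set has $n=MN/2$ elements.

Draw $a\in\mathcal A$ and $b\in\mathcal B$ uniformly and independently. Given $(a,b)$, the tokens are independent $\mathcal N(0,I_d)$ vectors, except that $X_a$ and $X_b$ are jointly Gaussian with $\mathbb E[X_aX_b^T]=\rho I_d$. Here $\rho\in(0,1)$ is fixed. The target is

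$$Y=X_b^Tv^*+\xi,\qquad |v^*|=1,\qquad \xi\sim\mathcal N(0,\epsilon^2)\text{ independent}.\tag{P-SLR}$$

The risk of a predictor $T$ is $\mathcal R(T)=\mathbb E[(Y-T(X))^2]$. It is always at least $\epsilon^2$, and the zero predictor has risk $1+\epsilon^2$. In time series terms, a recent event on some sensor repeats an earlier event on some sensor, and we must report a feature of the earlier one.

**Remark 1.** Given $a$ and $X_a$, the first half of the grid follows the usual SLR model, with mean shift $\ell k^*=\rho X_a$ and variance $\gamma^2=1-\rho^2$. For $\rho=1/\sqrt2$ we get $\ell\approx\sqrt{d/2}$ and $\gamma^2=1/2$, which is the scaling of Marion et al. (2025).

**Networks.** A network is a finite sequence of gates. An *argument* of a gate is any affine function of the input and of the outputs of earlier gates. These affine functions are exact and free, with no limit on their coefficients or number of terms. There are three kinds of gates.

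1. A *local gate* computes $\varphi(x)$, where $x\in\mathbb R^p$ is a vector of arguments and $\varphi:\mathbb R^p\to\mathbb R$ is $C^2$. Examples are smooth activations and products.
2. An *attention gate* takes vectors of arguments $q_u,k_j,v_j\in\mathbb R^p$, for $u\in[U]$ and $j\in[J]$. It computes
$$o_u=\sum_jP_{uj}v_j,\qquad P_{uj}=\frac{\mu_{uj}\exp(q_u^Tk_j)}{\sum_{j'}\mu_{uj'}\exp(q_u^Tk_{j'})}.$$
The fixed matrix $\mu\ge0$ has no zero row. It encodes masks and positional biases.
3. A *lookup gate* takes addresses $x_u\in\mathbb R^p$, for $u\in[U]$, and a table $v\in\mathbb R^J$, all made of arguments. It computes $o_u=w(x_u)^Tv$ for a $C^2$ map $w:\mathbb R^p\to\mathbb R^J$. Taking $w$ to interpolate $\log_2J$ address bits gives data-dependent memory reads.

Every output coordinate of every gate receives independent noise $\mathcal N(0,\sigma^2)$. We write $\sigma G$ for the vector of all these noises. The prediction $T$ is one more argument, and the risk averages over $G$ too.

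We measure a network in two ways. Its number of *operations* is the sum of the middle column below over all gates. Its *cost* $\mathcal C_\rho$ is one plus the sum of the right column.

| Gate | Operations | Cost |
|---|---|---|
| local | $1$ | $1$ |
| attention | number of pairs with $\mu_{uj}>0$ | $U+J+(UJ)^{1/(1+\rho)}$ |
| lookup | $U+J$ | $U+J$ |

Transformers with smooth activations and any mask can be written in this form. So can linear attention, gated recurrences, long convolutions and token-mixing MLPs.

**Stability.** A *null input* consists of independent $\mathcal N(0,I_d)$ tokens. Let $X^{(c)}$ denote $X$ with token $c$ replaced by a fresh Gaussian token. The *sensitivity* of an argument $z$ is

$$s(z)=\sum_c\mathbb E\Big[\min\big\{(z(X^{(c)},G)-z(X,G))^2,\,1\big\}\,\Big|\,X,G\Big].$$

For $\Lambda\ge2$, a network is *$(\Lambda,\eta)$-stable* if the following two conditions hold.

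(i) We have $\sigma\ge1/\Lambda$, and $p\le\Lambda$ in every gate. Local gates satisfy $\|\nabla^2\varphi\|_{\rm op}\le\Lambda$. Lookup gates satisfy $\|Dw(x)h\|_1\le\Lambda|h|$ and $\|D^2w(x)[h,h']\|_1\le\Lambda|h||h'|$.

(ii) On a null input, with probability at least $1-\eta$, every argument satisfies $|z|\le\Lambda$ and $s(z)\le\Lambda$.

A sequence of networks is *stable* if this holds with $\Lambda=n^{o(1)}$ and $\eta\to0$. The next lemma, proved in Appendix A, gives a simple sufficient condition.

**Lemma 1.** *Suppose that $d$, the number of arguments and the dimension of $G$ are $n^{O(1)}$, and that (i) holds with $\Gamma\ge2$ in place of $\Lambda$. Suppose that, while all coordinates of $X$ and $G$ lie in $[-\log n,\log n]$, every argument is bounded by $\Gamma$ and is $\Gamma$-Lipschitz in $X$ for the Euclidean norm. Then the network is $(C\Gamma^2\log^5n,\,o(1))$-stable, for an absolute constant $C$.*

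**Remark 2.** The constant $\Gamma$ concerns the whole map from the input to one neuron, and may be far smaller than a product of layerwise constants. Dense mixing is allowed: each coordinate of an orthogonal transform of the entire grid is $1$-Lipschitz.

## 3 Statistical analysis

Our constructions use the following assumption. The main lower bound holds for every $d$.

**Assumption 1.** As $n\to\infty$, we have $d/\log n\to\infty$ and $d=n^{o(1)}$.

### 3.1 Asymptotic optimality of global attention

**Proposition 2.** *Under Assumption 1, one global attention head, followed by one local gate per token and one pooling head, gives a stable network with $\mathcal R(T)\to\epsilon^2$.*

Each token of $\mathcal A$ retrieves its best match in $\mathcal B$, and the pooling head selects the best pair. The proof is in Appendix C.

### 3.2 Stable networks of low cost have trivial risk

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Consider $(\Lambda,\eta)$-stable networks, of any depth and architecture, such that $\eta\to0$ and*
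$$\Lambda^{C_0}\,\mathcal C_\rho=o\big(n^{2/(1+\rho)}\big).$$
*Then $\liminf\mathcal R(T)\ge1+\epsilon^2$.*

The theorem applies to every stable choice of weights, however they were trained. Since $C_0$ does not depend on depth, it is also informative when $\Lambda$ is a small power of $n$.

The proof is in Appendix B, and its idea is as follows. Start from a null input and insert the two planted tokens separately. Suppose this changes the arguments of a local gate by $\Delta$ and $\Delta'$. Under both changes together, the gate responds additively up to a defect of order $|\Delta||\Delta'|$. Stability says that $|\Delta|^2$ and $|\Delta'|^2$ have mean about $1/n$. Hypercontractivity limits how often they can be large together:

$$\mathbb E\big[(|\Delta|^2|\Delta'|^2)^{1/(1+\rho)}\big]\le\Lambda^{O(1)}\,n^{-2/(1+\rho)}.$$

Below the stated cost, the vector of all defects therefore has a small Euclidean norm, and it can be absorbed into the noise. The prediction is then a null prediction plus two negligible terms.

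**Remark 3.** Some hypothesis such as stability is necessary. For every fixed $\rho$, fast matrix multiplication finds the planted pair in time $n^{1.62+o(1)}$ under Assumption 1 (G. Valiant, 2015; Alman, 2019). For $\rho<0.23$, this is below $n^{2/(1+\rho)}$. Theorem 5 shows that no stable network can reproduce that speedup.

## 4 Sharp thresholds

The results of this section are proved in Appendix C.

### 4.1 Axial attention

A *time head* consists of one attention gate per row, with $U,J\le N$. A *channel head* consists of one attention gate per column, with $U,J\le M$. A *unit* consists of one local gate per token.

An *axial transformer* is a network made of such heads and units, in any order. Its *size* is their total number over all layers. For a standard architecture, the size is at most a constant times depth times width.

**Theorem 4.** *Let $M\le N\le M^{O(1)}$, let Assumption 1 hold, and fix $\kappa>0$.*

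1. *Stable axial transformers of size at most $M^{\frac{1-\rho}{1+\rho}-\kappa}$ satisfy $\liminf\mathcal R(T)\ge1+\epsilon^2$.*
2. *There are stable axial transformers of size at most $M^{\frac{1-\rho}{1+\rho}+\kappa}$ with $\mathcal R(T)\to\epsilon^2$. They have five attention half-layers, and their affine maps are token-wise and position-dependent.*

A task solved by one global head thus needs an axial transformer of polynomial size, and additional depth does not lower the exponent. In the scaling of Remark 1, the exponent is $3-2\sqrt2$. As $\rho\to0$ it tends to $1$, which cancels the factor $M$ saved by each head.

### 4.2 Arbitrary architectures

**Theorem 5.** *Let Assumption 1 hold, and fix $\kappa>0$.*

1. *Stable networks with at most $n^{\frac2{1+\rho}-\kappa}$ operations satisfy $\liminf\mathcal R(T)\ge1+\epsilon^2$.*
2. *There are stable networks with at most $n^{\frac2{1+\rho}+\kappa}$ operations and $\mathcal R(T)\to\epsilon^2$. They have bounded depth and fixed sparse attention patterns.*

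The definition of stability does not involve $\rho$. We may therefore let $\rho$ tend to zero and obtain a statement about attention itself. For $u\in\mathcal A$, let

$$\mathrm{Att}_u(X)=\frac{\sum_{j\in\mathcal B}\exp(X_u^TX_j)\,X_j^Tv^*}{\sum_{j\in\mathcal B}\exp(X_u^TX_j)}.$$

**Corollary 6.** *Let Assumption 1 hold. Consider stable networks with outputs $(T_u)_{u\in\mathcal A}$, counted among their arguments. Suppose that for every input with coordinates in $[-\log n,\log n]$ and every $u$,*
$$\mathbb P_G\big(|T_u-\mathrm{Att}_u(X)|\le1/10\big)\ge1/2.$$
*Then these networks use at least $n^{2-o(1)}$ operations.*

## 5 Conclusion and discussion

We determined, to first order in the exponent, how much of the cost of global attention a stable network can save in paired SLR. The answer depends on the correlation between the signature and the token that it identifies. Strong matches can be found at nearly linear cost, whereas weak matches require nearly quadratic cost at every depth.

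The results have three main limitations. First, the noise requirement amounts to $o(\log n)$ reliable bits per activation, or a small multiple of $\log n$ in the quantitative form of Theorem 3. The bottleneck bounds cited in the introduction need no stability hypothesis, so they are not special cases of ours. Second, our gates are smooth, so ReLU and hard top-$k$ selection are covered only through smoothed versions that remain stable. Attention with an activation other than softmax must be written with local gates, which adds noise to each term. Third, the upper bounds are explicit constructions, and we do not show that gradient descent finds them.

Natural next questions are to find the best power of $\Lambda$ in Theorem 3 and to allow background tokens that are correlated in time.

## A Proof of Lemma 1

We iterate the Poincaré inequality over growing neighborhoods of a bad set, in the manner of Gromov and Milman (1983). Applying the Gaussian Poincaré inequality to each token gives, for Lipschitz $F$ and a null input,

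$$\sum_c\mathbb E|F(X^{(c)})-F(X)|^2\le2\,\mathbb E|\nabla F|^2.\tag{1}$$

First let $z$ be $\Gamma$-Lipschitz on the whole input space. Define

$$N_t(x)=\sum_c\mathbb P\big(|z(x^{(c)})-z(x)|>t\big).$$

Fix $t>0$ and an integer $k\ge1$. Set $h=t/(4k\Gamma)$ and $D=1360k^2\Gamma^2/t^2$. For $0\le l\le k$, let

$$S_l=\{x:\ N_{t(1-l/(2k))}(x)\ge D\}.$$

Moving $x$ by at most $h$ changes each difference $z(x^{(c)})-z(x)$ by at most $2\Gamma h=t/(2k)$. Hence the open $h$-neighborhood of $S_l$ lies in $S_{l+1}$.

Fix $l<k$ with $S_l$ nonempty. Put $g=(1-\operatorname{dist}(\cdot,S_l)/h)_+$ and $F=ge^{i\omega z}$, where $\omega\sim\mathcal N(0,t^{-2})$. We use two elementary facts:

- For $g\in[0,1]$ and real $\vartheta$, we have $|ge^{i\vartheta}-1|\ge\frac12|e^{i\vartheta}-1|$.
- For $|y|\ge t/2$, we have $\mathbb E_\omega|e^{i\omega y}-1|^2\ge2(1-e^{-1/8})\ge1/5$.

Since $g=1$ on $S_l$, the left side of (1), averaged over $\omega$, is at least $D\,\mathbb P(S_l)/20$. The gradient of $F$ vanishes almost everywhere outside $S_{l+1}$, so the averaged right side is at most

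$$2(h^{-2}+\Gamma^2t^{-2})\,\mathbb P(S_{l+1})\le34k^2\Gamma^2t^{-2}\,\mathbb P(S_{l+1}).$$

Therefore $\mathbb P(S_l)\le\mathbb P(S_{l+1})/2$, and so $\mathbb P(t^2N_t\ge1360k^2\Gamma^2)\le2^{-k}$.

Let $L=\lceil\log_2(2n)\rceil$. For every real $y$,

$$\min(y^2,1)\le4^{-L}+4\sum_{l=1}^L4^{-l}\,\mathbf 1\{|y|>2^{-l}\}.$$

Thus $s(z)\le1+5440Lk^2\Gamma^2$ with probability at least $1-L2^{-k}$.

Now consider the network. With probability $1-o(1)$, all coordinates of $X$ and $G$ lie in $[-\log n,\log n]$. Fix such a $G$, and apply the bound above to each argument composed with the clipping of $X$ to this range. When $X$ is in range, clipping changes $s(z)$ by at most $2n$ times the probability that a fresh token is out of range, which is $o(1)$. Taking $k=\lceil\log^2n\rceil$ and a union bound over the arguments completes the proof. ∎

## B Proof of Theorem 3

Throughout, $r=1+\rho$, and $f\lesssim g$ means $f\le\Lambda^Cg$ for an absolute constant $C$.

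Take the following objects independently: a null input $X$, the noise $G$, the locations $a$ and $b$, a pair $(Z,Z')$ of $\rho$-correlated standard Gaussian tokens, and $\xi$. Define four inputs.

- $X^{00}=X$.
- $X^{10}$ is $X$ with token $a$ replaced by $Z$.
- $X^{01}$ is $X$ with token $b$ replaced by $Z'$.
- $X^{11}$ has both replacements.

The first three are null inputs. The fourth, with $Y=Z'^Tv^*+\xi$, is a sample from (P-SLR).

Run the network on the first three inputs, with the same noise $G$. For any value $z$ in the network (an input coordinate, an argument or a gate output), set

$$\Delta z=z^{10}-z^{00},\qquad\Delta'z=z^{01}-z^{00},\qquad z^+=z^{00}+\Delta z+\Delta'z.$$

If a gate applies the map $F$ to its argument vector $x$, define its *defect* by

$$e=F(x^+)-F(x^{10})-F(x^{01})+F(x^{00}).$$

Let $\chi$ be the indicator that the event in condition (ii) holds for both runs $00$ and $10$. Define $\chi'$ in the same way for runs $00$ and $01$. Then $\mathbb P(\chi\chi'=0)\le3\eta$.

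The theorem follows from three results.

**Lemma 7.** *The values $z^+$ are exactly those of the network run on $X^{11}$, with the noise $G_t$ of each gate $t$ replaced by $G_t-e_t/\sigma$.*

**Lemma 8.** *For every gate, with defect $e$ and cost $c$,*
$$\mathbb E\big[\chi\chi'\min(|e|^2,1)^{1/r}\big]\lesssim c\,n^{-2/r}.$$

**Proposition 9.** *Let $W=(X,a,b,Z,Z',\xi)$, and let $(z^{11})$ be the values of the network run on $X^{11}$ with noise $G$. For an absolute constant $C_0\ge6$, the laws of $(W,(z^{11}))$ and $(W,(z^+))$ are within total variation distance*
$$3\eta+2\big(\Lambda^{C_0}\mathcal C_\rho\,n^{-2/r}\big)^{1/3}.$$

### B.1 Proof of Lemma 7

Since $a\ne b$, we have $X^+=X^{11}$. The operation $z\mapsto z^+$ commutes with affine maps. For the output $o=F(x)+\sigma G_t$ of gate $t$,

$$o^+=F(x^{10})+F(x^{01})-F(x^{00})+\sigma G_t=F(x^+)+\sigma(G_t-e_t/\sigma).$$

The claim follows by induction over the gates. ∎

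### B.2 Proof of Lemma 8

Call a nonnegative variable *left* if it is a function of $(X,G,a,Z)$, and *right* if it is a function of $(X,G,b,Z')$. In particular, $\chi$ is left and $\chi'$ is right. For left $f$ and right $g$, Lemma 12 gives

$$\mathbb E[\chi f]\le\frac\alpha n\ \text{ and }\ \mathbb E[\chi'g\mid X,G]\le\frac\beta n\quad\Longrightarrow\quad\mathbb E\big[\chi\chi'(fg)^{1/r}\big]\le(\alpha\beta)^{1/r}n^{-2/r}.\tag{2}$$

The same holds with left and right exchanged. Only one of the two factors needs a conditional bound.

When $\chi=1$, every argument satisfies $(\Delta z)^2\le4\Lambda^2\min((\Delta z)^2,1)$, and likewise for $\Delta'z$ when $\chi'=1$. The locations $a$ and $b$ are uniform on $n$ cells each. Condition (ii) therefore gives, for every vector $x$ of at most $2\Lambda$ arguments,

$$\mathbb E[\chi|\Delta x|^2\mid X,G]\lesssim1/n,\qquad\mathbb E[\chi'|\Delta'x|^2\mid X,G]\lesssim1/n.\tag{3}$$

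For each kind of gate, we bound $\min(|e|^2,1)$ by a sum of left-right products on the event $\chi\chi'=1$. We then use the subadditivity of $y\mapsto y^{1/r}$ and apply (2) to each product. On this event, every argument satisfies $|z^+|\le3\Lambda$.

**Case 1: local gates.** We have

$$e=\int_0^1\!\!\int_0^1\nabla^2\varphi(x^{00}+s\Delta x+t\Delta'x)[\Delta x,\Delta'x]\,ds\,dt.$$

Hence $e^2\le\Lambda^2|\Delta x|^2|\Delta'x|^2$, and (2) and (3) give the claim.

**Case 2: lookup gates.** Write $w_u=w(x_u)$ and $m_u=w(x_u^+)-w_u^{10}-w_u^{01}+w_u^{00}$. Expanding the products gives

$$e_u=m_u^Tv^++(\Delta w_u)^T\Delta'v+(\Delta'w_u)^T\Delta v.\tag{4}$$

As in Case 1, $\|m_u\|_1\le\Lambda|\Delta x_u||\Delta'x_u|$. The first terms of (4) therefore contribute $\lesssim Un^{-2/r}$ in total.

For the second terms, the Cauchy–Schwarz inequality gives

$$\sum_u\big((\Delta w_u)^T\Delta'v\big)^2\le\sum_jf_j\,(\Delta'v_j)^2,\qquad f_j=\sum_u\|\Delta w_u\|_1\,|\Delta w_{uj}|.$$

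Let $\alpha_j=n\,\mathbb E[\chi f_j]$. Since $\sum_jf_j=\sum_u\|\Delta w_u\|_1^2\le\Lambda^2\sum_u|\Delta x_u|^2$, we have $\sum_j\alpha_j\lesssim U$. By (2), the second terms contribute

$$\lesssim n^{-2/r}\sum_j\alpha_j^{1/r}\le n^{-2/r}\sum_j(1+\alpha_j)\lesssim(U+J)\,n^{-2/r}.$$

The third terms are symmetric.

**Case 3: attention gates.** Define the left variables

$$\zeta_u=|\Delta q_u|,\qquad\delta_j=|\Delta(k_j,v_j)|,\qquad D^2=\sum_j\delta_j^2,\qquad R_u=\zeta_u+\sum_j(P^{00}_{uj}+P^{10}_{uj})\,\delta_j.$$

Define the right variables $\zeta'_u,\delta'_j,D',R'_u$ in the same way from run $01$. Set

$$\Theta=D'^2\sum_uR_u^2+D^2\sum_uR_u'^2+\sum_uR_u^2\zeta_u'^2+\sum_j\delta_j^2\delta_j'^2.$$

*Step 1: the size of $\Theta$.* The weights $P^{00}$ are functions of $(X,G)$, so (3) gives $\mathbb E[\chi\sum_jP^{00}_{uj}\delta_j^2]\lesssim1/n$. Swapping $X_a$ and $Z$ preserves the law of $(X,G,a,Z)$. It exchanges runs $00$ and $10$, and leaves $\chi$ and $\delta_j$ unchanged. The same bound therefore holds with $P^{10}$ in place of $P^{00}$. By Jensen's inequality, $\mathbb E[\chi R_u^2]\lesssim1/n$, and symmetrically $\mathbb E[\chi'R_u'^2]\lesssim1/n$.

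In each product appearing in $\Theta$, one factor has a conditional bound from (3). Applying (2),

$$\mathbb E[\chi\chi'\Theta^{1/r}]\lesssim\big((UJ)^{1/r}+U+J\big)\,n^{-2/r}.$$

It remains to prove that $\min(|e|^2,1)\lesssim\Theta$. We may assume that $\Theta\le\Lambda^{-C_1}$ for a large absolute constant $C_1$, since otherwise the claim is trivial.

*Step 2: one perturbation.* Fix $u$, omit it from the notation, and keep only the indices $j$ with $\mu_{uj}>0$. Let

$$y_j=\Delta(q^Tk_j),\qquad f_j=P_j^{10}/P_j^{00},\qquad g_j=P_j^{01}/P_j^{00}.$$

Then $|y_j|\lesssim\zeta+\delta_j$ and $\log f_j=y_j-\log\sum_iP_i^{00}e^{y_i}$. Applying Jensen's inequality under $P^{00}$ and under $P^{10}$,

$$\sum_iP_i^{00}y_i\le\log\sum_iP_i^{00}e^{y_i}\le\sum_iP_i^{10}y_i.$$

Using also $|f-1|\le(1+f)|\log f|$, and arguing symmetrically for $g$, we obtain

$$|\log f_j|\lesssim\delta_j+R,\qquad\|\Delta P\|_1\lesssim R,\qquad|\log g_j|\lesssim\delta'_j+R',\qquad\|\Delta'P\|_1\lesssim R'.\tag{5}$$

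*Step 3: both perturbations.* Put $E=RD'+R'D+RR'$. Since $R'\le\zeta'+2D'$, we have $E\le5\sqrt\Theta$. By (5),

$$|\log f_j|\,|\log g_j|\lesssim\delta_j\delta'_j+E\lesssim\sqrt\Theta.$$

For $C_1$ large enough this product is at most $1$. So for each $j$, one of the two logarithms is at most $1$ in absolute value. Since $|e^y-1|\le2|y|$ for $|y|\le1$, it follows that

$$\Sigma:=\sum_jP_j^{00}|f_j-1||g_j-1|\le2\|\Delta P\|_1\max_j|\log g_j|+2\|\Delta'P\|_1\max_j|\log f_j|\lesssim E.$$

Let $\tilde P$ be the probability vector proportional to $(P_j^{00}f_jg_j)_j$. We have the identity

$$P_j^{00}f_jg_j-P_j^{10}-P_j^{01}+P_j^{00}=P_j^{00}(f_j-1)(g_j-1).$$

Summing over $j$ shows that the normalizing constant of $\tilde P$ is within $\Sigma$ of $1$. Therefore

$$\|\tilde P-P^{10}-P^{01}+P^{00}\|_1\le2\Sigma.$$

The vector $\tilde P$ is the attention vector for the logits $(q^Tk_j)^{10}+(q^Tk_j)^{01}-(q^Tk_j)^{00}$. These differ from the logits $(q^+)^Tk_j^+$ by $\Delta q^T\Delta'k_j+\Delta'q^T\Delta k_j$, which is at most $E$ in absolute value. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence

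$$\|P(q^+,k^+)-P^{10}-P^{01}+P^{00}\|_1\lesssim E.$$

Identity (4) holds with $P$ in place of $w$. Together with (5), it gives $|e_u|\lesssim E$. Finally we sum over $u$, using $R'_u\le\zeta'_u+2D'$ again, and obtain $|e|^2\lesssim\Theta$. ∎

### B.3 Proof of Proposition 9

The defect $e_t$ is a function of $W$ and of the noises of the gates before $t$. Fix $\tau\in(0,1]$. Since $\sigma\ge1/\Lambda$, the event $\sum_t|e_t|^2>\tau\sigma^2$ implies

$$\sum_t\min(|e_t|^2,1)^{1/r}\ge\sum_t\min(|e_t|^2,1)\ge\tau/\Lambda^2.$$

Write $\varpi=\Lambda^{C_0}\mathcal C_\rho n^{-2/r}$. For $C_0$ large enough, Lemma 8 and Markov's inequality bound the probability of this event by $3\eta+\varpi/\tau$.

By Lemma 13, the laws of $(W,G)$ and $(W,G-e/\sigma)$ are then within total variation distance $3\eta+\varpi/\tau+\sqrt\tau/2$. By Lemma 7, running the network on $X^{11}$ maps these two pairs to $(W,(z^{11}))$ and $(W,(z^+))$. If $\varpi\le1$, take $\tau=\varpi^{2/3}$. Otherwise the claim is trivial. ∎

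### B.4 Final details

Under the hypotheses of Theorem 3, the distance in Proposition 9 tends to zero. Moreover, $\mathbb E[\chi(\Delta T)^2]$ and $\mathbb E[\chi'(\Delta'T)^2]$ are at most $4\Lambda^3/n$, which tends to zero because $\Lambda^6=o(n^2)$. Thus $T^+-T^{00}\to0$ in probability.

The variable $T^{00}$ is independent of $Y\sim\mathcal N(0,1+\epsilon^2)$. For each fixed $B>0$,

$$\mathcal R(T)\ge\mathbb E\min\{(Y-T^{11})^2,B\}=\mathbb E\min\{(Y-T^{00})^2,B\}+o(1)\ge\mathbb E\min\{Y^2,B\}+o(1).$$

The last step holds because, among intervals of a given length, the centered one has the largest Gaussian measure. Letting $B\to\infty$ proves the theorem. ∎

## C Proofs of Proposition 2 and of the results in Section 4

### C.1 Lower bounds

**Theorem 4, part 1.** Recall that $2/r\ge1$ and $M\le N$. A time head costs at most $3MN^{2/r}$. A channel head costs at most $3NM^{2/r}\le3MN^{2/r}$, and a unit costs $MN$. An axial transformer of size $S\ge1$ therefore has

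$$\mathcal C_\rho\,n^{-2/r}=O\big(SM^{1-2/r}\big)=O\big(SM^{-\frac{1-\rho}{1+\rho}}\big).$$

Since $\Lambda=M^{o(1)}$, Theorem 3 applies. ∎

**Theorem 5, part 1.** Split each attention gate into gates with a single query, each keeping only its unmasked keys. This does not change the computation. A gate with one query and $J$ keys costs at most $3J$. Hence $\mathcal C_\rho$ is at most one plus three times the number of operations, and Theorem 3 applies. ∎

**Corollary 6.** Suppose that, along a subsequence, the networks use at most $n^{2-\kappa}$ operations for some $\kappa>0$. Choose $\rho\le1/2$ with $2/(1+\rho)>2-\kappa$, split the attention gates as above, and use the notation of Appendix B.

With probability $1-o(1)$, the input $X^{11}$ is in the allowed range and $\mathrm{Att}_a(X^{11})=Z'^Tv^*+o(1)$, by (6) below. Proposition 9 then gives

$$\mathbb P\big(|T_a^+-Z'^Tv^*|\le1/9\big)\ge1/2-o(1).$$

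We have $T_a^+=T_a^{10}+\Delta'T_a$. The location $a$ is independent of runs $00$ and $01$, so (3) shows that $\Delta'T_a\to0$ in probability.

The value $T_a^{10}$ is a function of $(X,G,a,Z)$. Given these variables, $Z'^Tv^*$ is Gaussian with variance at least $3/4$. It therefore lies within $1/8$ of $T_a^{10}$ with probability below $1/8$, which is a contradiction. ∎

### C.2 Tools for the constructions

From now on, $X$ is drawn from (P-SLR). Let $\delta=C\sqrt{\log n/d}$, which tends to zero. By Bernstein's inequality, with probability $1-O(n^{-2})$,

$$\Big|\frac{|X_c|^2}d-1\Big|\le\delta,\qquad\Big|\frac{X_a^TX_b}d-\rho\Big|\le\delta,\qquad\frac{|X_c^TX_{c'}|}d\le\delta\tag{6}$$

for all cells $c$ and all pairs of distinct cells $\{c,c'\}\ne\{a,b\}$.

**Reduction to noiseless networks.** Each construction below has a bounded number of layers and polynomially many gates. While the coordinates of $X$ and $G$ lie in $[-\log n,\log n]$, all arguments are bounded by $d^{O(1)}$. On this range each layer is $d^{O(1)}$-Lipschitz for the supremum norm, because softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$.

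We may therefore choose $\sigma=d^{-O(1)}$ so that the noise changes the prediction by $o(1)$ on this range. A Lipschitz bound for the supremum norm implies the same bound for the Euclidean norm, so Lemma 1 gives stability.

Up to accumulated noise, the prediction is always a convex combination of the numbers $X_c^Tv^*$. Its fourth moment is thus $d^{O(1)}$. To prove $\mathcal R(T)\to\epsilon^2$, it is therefore enough to show that the noiseless prediction is $X_b^Tv^*+o(1)$ with probability $1-O(n^{-2})$.

**Readout.** Consider polynomially many pairs $(x_i,y_i)$. Each $x_i$ is a convex combination of tokens in $\mathcal A$, and each $y_i$ is a convex combination of tokens in $\mathcal B$. Call a pair *correct* if $x_i$ and $y_i$ give weight at least $1-d^{-2}$ to $X_a$ and $X_b$, respectively.

Compute $s_i=x_i^Ty_i/d$ with a local gate. To *pool* a list of items $(s_i,y_i^Tv^*)$, average them with weights proportional to $\exp(d^3s_i)$. This is an attention gate with a constant query.

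**Lemma 10.** *Suppose that (6) holds and that some pair is correct. If all items are pooled, in a bounded number of nested stages, the second coordinate of the result is $X_b^Tv^*+o(1)$.*

*Proof.* Let $\hat\rho=X_a^TX_b/d$, and let $\omega_i$ be the weight of $X_b$ in $y_i$. By (6), for large $n$,

$$s_i\le\omega_i\hat\rho+(1-\omega_i)\delta\le\hat\rho-(1-\omega_i)\rho/2.$$

A correct pair has $s_i\ge\hat\rho-O(d^{-2})$. Pooling $L$ items returns a first coordinate within $d^{-3}\log L=O(d^{-2})$ of the largest one.

The result is thus a convex combination of the items, with first coordinate at least $\hat\rho-O(d^{-2})$. The corresponding average of $1-\omega_i$ is $O(d^{-2})$. The claim follows because $|X_c^Tv^*|=O(\sqrt d)$. ∎

**Filters.** To *filter* a group of vectors with $\theta\in\mathbb R^d$, average its members $z$ with weights proportional to $\exp(d\,\theta^Tz)$. This is again an attention gate with a constant query.

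**Lemma 11.** *Fix $\kappa>0$, and let $n^{\Omega(1)}\le m\le n$. Consider two groups of at most $m$ vectors, containing $x$ and $y$ respectively. Suppose that $|x|^2/d\to1$, $|y|^2/d\to1$ and $x^Ty/d\to\rho$. Suppose that, uniformly over all other members $z$, we have $|z|^2\le(1+o(1))d$ and $|z^Tx|+|z^Ty|=o(d)$.*

*Draw $F=\lceil m^{2/(1+\rho)+\kappa}\rceil$ independent filters from $\mathcal N(0,I_d/d)$. Except with probability $n^{-\omega(1)}$, one of them gives weight at least $1-e^{-d/2}$ to $x$ in the first group and to $y$ in the second.*

*Proof.* Let $t^2=2(1+\kappa/4)\log m$. By the bivariate Gaussian density, the event $(\theta^Tx,\theta^Ty)\in[t,t+1]^2$ has probability

$$\exp\Big(-(1+o(1))\frac{t^2}{1+\rho}\Big)\ge m^{-2/(1+\rho)-\kappa/2-o(1)}.$$

Given two such projections, every other $\theta^Tz$ is Gaussian with mean $o(t)$ and variance at most $1+o(1)$. It exceeds $t-1$ with probability at most $m^{-1-\kappa/4+o(1)}$. By a union bound, with conditional probability $1-o(1)$, none of them does.

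In that case the other members of each group have total weight at most $me^{-d}\le e^{-d/2}$. All $F$ filters fail with probability at most $\exp(-m^{\kappa/2-o(1)})$. ∎

Below, the filters are drawn at random and then fixed. Their coordinates all lie in $[-1,1]$ except with probability $n^{-\omega(1)}$. By averaging, there is a deterministic choice in this range for which the construction fails with probability $O(n^{-2})$.

### C.3 Upper bounds

**Proposition 2.** For $u\in\mathcal A$, let $x_u=X_u$. Let $y_u$ be the output of attention with query $X_u$, and with keys and values $(X_j)_{j\in\mathcal B}$. By (6), $y_a$ gives weight at least $1-ne^{-(\rho-2\delta)d}$ to $X_b$. The pair $(x_a,y_a)$ is therefore correct, and Lemma 10 applies. ∎

**Theorem 4, part 2.** We may assume that $\kappa$ is small. Use Lemma 11 with $m=M$ and with $\kappa/2$ in place of $\kappa$. Let $H=\lceil F/M\rceil$, so that $H\le N$. Draw filters $\theta_{ih}$ for $i\in[M]$ and $h\in[H]$.

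The first half-layer has $H$ channel heads. In head $h$, token $(i,t)$ filters column $t$ with $\theta_{ih}$ and obtains a vector $x_{iht}$. By (6) and Lemma 11, some filter $\theta_{ih}$ selects $X_a$ in the column of $a$ and $X_b$ in the column of $b$.

The second half-layer has $H$ time heads. In head $h$, each token $(i,t)$ with $t>N/2$ uses the query $x_{iht}$, with keys and values $(x_{iht'})_{t'\le N/2}$, and obtains $y_{iht}$. Consider the successful filter and the time step $t$ of $a$. The logit of the column of $b$ is $(\rho+o(1))d$, and all other logits are at most $\delta d$. Hence $(x_{iht},y_{iht})$ is a correct pair.

Next, $H$ units compute the scores $s_{iht}$. Three more half-layers pool the items:

- In the third, $H$ time heads pool over $t>N/2$, separately for each $(i,h)$. Every token of row $i$ receives the results.
- In the fourth, one time head pools over $h$, with token $(i,h)$ supplying the $h$-th result.
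- In the fifth, one channel head pools over $i$.

Lemma 10 gives the required prediction. The size is $4H+2$, which is at most $M^{\frac{1-\rho}{1+\rho}+\kappa}$ for large $M$. ∎

**Theorem 5, part 2.** Fix an integer $K>4/\kappa$ and let $m=\lceil n^{1/K}\rceil$. Use Lemma 11 with $\kappa/2$ in place of $\kappa$.

An *instance* is a pair of lists of vectors. Start with one instance, formed by the tokens of $\mathcal A$ and the tokens of $\mathcal B$. At each of $K$ levels, draw $F$ fresh filters and cut every list into groups of at most $m$ vectors. For each instance and each filter, form a new instance by replacing each group with its filtered average.

After $l$ levels there are $F^l$ instances, with lists of length at most $m^{K-l}$. Distinct entries of an instance are convex combinations of disjoint sets of tokens.

We claim that some instance at level $l$ has entries giving weight at least $1-le^{-d/2}$ to $X_a$ and to $X_b$. This holds for $l=0$. If it holds at level $l$, then (6) shows that the two groups containing these entries satisfy the hypotheses of Lemma 11. It therefore holds at level $l+1$, except with probability $n^{-\omega(1)}$.

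After $K$ levels we have $F^K$ pairs, one of which is correct, and Lemma 10 applies. Since $F\ge m$, level $l$ uses at most $2F^lm^{K-l+1}\le2mF^K$ operations. The readout uses $2F^K$ more. The total is at most

$$n^{2/(1+\rho)+\kappa/2+1/K+o(1)}\le n^{2/(1+\rho)+\kappa}$$

for large $n$. ∎

## D Technical lemmas

We use Gaussian hypercontractivity (Nelson, 1973) in its two-function form. If $Z$ and $Z'$ are $\rho$-correlated standard Gaussian vectors and $\phi,\psi\ge0$ are measurable, then

$$\mathbb E[\phi(Z)\psi(Z')]\le\|\phi(Z)\|_{1+\rho}\,\|\psi(Z')\|_{1+\rho}.$$

**Lemma 12.** *In the notation of Appendix B, let $f$ be a left variable and $g$ a right variable. If $\mathbb Ef\le\alpha$ and $\mathbb E[g\mid X,G]\le\beta$ almost surely, then $\mathbb E[(fg)^{1/r}]\le(\alpha\beta)^{1/r}$.*

*Proof.* Condition on $(X,G,a,b)$ and apply hypercontractivity to $f^{1/r}$ and $g^{1/r}$. Then average over the independent variables $a$ and $b$, using the concavity of $y\mapsto y^{1/r}$. This gives

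$$\mathbb E[(fg)^{1/r}\mid X,G]\le\mathbb E[f\mid X,G]^{1/r}\,\mathbb E[g\mid X,G]^{1/r}\le\beta^{1/r}\,\mathbb E[f\mid X,G]^{1/r}.$$

Taking expectations and using concavity once more proves the claim. ∎

The last lemma is a standard discrete form of Girsanov's theorem.

**Lemma 13.** *Let $G=(G_t)$ be a finite sequence of independent standard Gaussian vectors, independent of $W$. Let $h_t$ be a function of $(W,G_{<t})$. For every $\tau>0$, the laws of $(W,G)$ and $(W,G+h)$ are within total variation distance*
$$\mathbb P\Big(\sum_t|h_t|^2>\tau\Big)+\frac{\sqrt\tau}2.$$

*Proof.* Set $\tilde h_t=h_t\,\mathbf 1\{\sum_{s\le t}|h_s|^2\le\tau\}$. This is still a function of $(W,G_{<t})$, and $\sum_t|\tilde h_t|^2\le\tau$. Also, $\tilde h=h$ unless $\sum_t|h_t|^2>\tau$.

Let $\tilde G=G+\tilde h$. By induction on $t$, the pairs $(W,\tilde G_{<t})$ and $(W,G_{<t})$ determine each other. Given either of them, $\tilde G_t$ has law $\mathcal N(\tilde h_t,I)$.

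By the chain rule, the relative entropy of the law of $(W,\tilde G)$ with respect to that of $(W,G)$ equals $\frac12\mathbb E\sum_t|\tilde h_t|^2$, which is at most $\tau/2$. Pinsker's inequality completes the proof. ∎
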